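# ASYMPTOTICALLY OPTIMAL LOCAL EFFICIENCY OF LAGRANGE MULTIPLIER METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Deterministic methods for minimizing a smooth function of $n$ variables under $m\ge2$ equality constraints are considered near a nonsingular solution, in exact arithmetic. The methods are classified by the gradient information obtained in one evaluation. For each class, the best order of convergence per evaluation is shown to be $1+(1+o(1))\ln D/D$ as an effective dimension $D$ tends to infinity. Up to rounding, $D=n$ for gradients of quadratic augmented Lagrangians with arbitrary parameters, $D=n-m/2$ for one gradient of the Lagrangian whose multiplier is chosen after the constraints have been evaluated, and $D=n-m$ for the full Jacobian. The upper bounds on the order allow unlimited memory and hold also for analytic problems. One algorithm attains all three values. The same numbers give, within an additive constant, the number of evaluations needed to solve a quadratic program to arbitrary accuracy.

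## 1. INTRODUCTION.

Glad [1] divided the multiplier methods for equality constraints into two groups. One group minimizes an augmented Lagrangian and iterates on the multipliers. The other uses a multiplier function computed from the constraint Jacobian. He compared them by counting evaluations on test problems, and the second group usually needed fewer. Such a test cannot tell whether the first group only needs a better inner algorithm or a better updating formula. Nor can it tell how far either group is from the best possible method.

Here these questions are answered for the local order of convergence of deterministic methods, asymptotically in the dimension. The answer depends on what is known when the multiplier is chosen. No way of varying the multipliers and weights of a quadratic augmented Lagrangian lowers the effective dimension below $n$. The Jacobian lowers it to $n-m$. Half of that saving, and no more, can be had with a single gradient per point and without forming the Jacobian.

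## 2. THE PROBLEM AND THE CLASSES OF METHODS.

The problem is

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^3$ and $2\le m\le n$. Put $d=n-m$ and

$$L(x,\mu)=f(x)+\mu^Th(x),\qquad \Phi(x,\mu)=\big(\nabla L(x,\mu),\,h(x)\big).$$

Gradients are taken with respect to $x$. A zero $(x^*,\mu^*)$ of $\Phi$ is a *nonsingular solution* if the Jacobian $h_x(x^*)$ has full rank and $L_{xx}(x^*,\mu^*)$ is positive definite on its null space. The derivative $\Phi'$ is invertible there.

The classes are defined by what one *evaluation* consists of.

**Class $\mathcal Q$.** The method chooses $x$, $\mu$ and a symmetric matrix $R$. It receives $f(x)$, $h(x)$ and the gradient at $x$ of $f+\mu^Th+h^TRh$. This is $\nabla L$ at the multiplier $\mu+2Rh(x)$, which will be called the multiplier used at $x$.

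**Class $\mathcal A_r$, $r\ge1$.** The method chooses $x$ and receives $f(x)$ and $h(x)$. It then chooses $r$ multipliers, one after another, and receives $\nabla L(x,\mu)$ for each.

Thus $\mathcal Q\subset\mathcal A_1\subset\mathcal A_2\subset\cdots$, and an evaluation in $\mathcal A_{m+1}$ amounts to $(f,f_x,h,h_x)$. The *effective dimension* is

$$D=n\ \text{ for }\mathcal Q,\qquad D=n-m+\Big\lceil\frac m{r+1}\Big\rceil\ \text{ for }\mathcal A_r .$$

A method is given a start $(x^0,\mu^0)$ and returns an estimate $\hat x^k$ after $k$ evaluations. Its choices and estimates may be arbitrary deterministic functions of the start and all earlier answers. Arithmetic is exact, and only evaluations are counted.

Given a problem with a nonsingular solution, let $B$ be the closed unit ball about that solution. A *$\delta$-neighbour* is a problem whose functions differ from the given ones by at most $\delta$ in $C^3(B)$. For small $\delta$ it has exactly one solution near the given one, and $x^*$ will refer to that solution.

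A method has *order* $\rho>1$ if every problem with a nonsingular solution admits a $\delta>0$ with the following property. For every $\delta$-neighbour and every start within $\delta$ of the given solution, there are $c,C>0$ such that

$$\|\hat x^k-x^*\|\le C\exp(-c\rho^k)\quad\text{for all }k.$$

The *efficiency* $\operatorname{eff}(\mathcal C)$ of a class $\mathcal C$ is the supremum of $\ln\rho$ over the orders of its methods.

**Theorem 2.1.** The following bounds hold.

(i) For each class $\mathcal C$ and each integer $p\ge1$,
$$\operatorname{eff}(\mathcal C)\ge\frac{\ln(p+1)}{D+3p}.$$

(ii) If $D\ge3$,
$$\operatorname{eff}(\mathcal A_r)\le\frac{\ln(8D+13)}{D-2}.$$

(iii) For each integer $J\ge1$ that makes the denominator positive,
$$\operatorname{eff}(\mathcal Q)\le\frac{\ln(2^{J+5}n)}{n-3-6m/J}.$$

Proof: Part (i) is proved in 4.2, and parts (ii) and (iii) in 5.4.

**Corollary.** Uniformly over the classes and over $2\le m\le n$,
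$$\operatorname{eff}(\mathcal C)=(1+o(1))\frac{\ln D}{D}\qquad\text{as }D\to\infty .$$

Proof: Take $p=\lceil D/\ln D\rceil$ and $J=\lceil\sqrt{\ln n}\,\rceil$. ∎

A problem is called *quadratic* if $f$ is quadratic and $h$ is affine.

**Theorem 2.2.** Fix a class, a quadratic problem with a nonsingular solution, a start and a sufficiently small $\delta>0$.

(i) For every positive tolerance, some method in the class solves all quadratic $\delta$-neighbours to that tolerance with $D+3$ evaluations.

(ii) If $D\ge4$, there is a positive tolerance for which no method in the class does so with $D-4$ evaluations.

Proof: Part (i) is proved in 4.2 and part (ii) in 5.4.

## 3. A SURVEY OF EARLIER WORK.

### 3.1. Multiplier Methods.

The penalty function method and the methods of Hestenes [2] and Powell [3] belong to $\mathcal Q$, whatever gradient method and extrapolation are used with them. The method of Fletcher [4], in the first derivative form tested in [1], belongs to $\mathcal A_{m+1}$. So do the second order multiplier update of [1] and the quasi-Newton multiplier methods of Tapia [5].

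The class $\mathcal A_1$ corresponds to one forward and one reverse sweep of automatic differentiation. The multiplier is not needed until the reverse sweep begins. Griewank and Walther [6] have proposed methods for (P) that use such adjoint products in place of the Jacobian.

### 3.2. Orders of Convergence.

Brent, Winograd and Wolfe [7] determined the best order of methods with memory for one equation in one unknown. For $n$ equations, the secant method with suitably independent steps has the order $\rho_n$ given by $\rho_n^n(\rho_n-1)=1$, so that $\ln\rho_n\sim\ln n/n$; see [8]. The same asymptotic efficiency is obtained by using a difference Jacobian for several steps, as in Shamanskii [9] and Brent [10].

Griewank, Schlenkrich and Walther [11] obtain the order $\rho_n$ with adjoint products and no independence assumption, and describe it as the best rate to be expected. The case $m=n$, $f=0$ of Theorem 2.1(i) shows that one adjoint product per point allows asymptotically twice that efficiency per point.

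Recent results on superlinear convergence, such as [12] and [13], concern particular updating formulas. The lower bound for constrained problems in [14] concerns global complexity and lets the dimension grow with the accuracy. None of these results bounds the order of all methods in the classes above.

### 3.3. Ideas Used Below.

The reuse of a difference matrix comes from [9] and [10], and the adaptive orthogonal choice of directions is related to [10]. That superlinear convergence over several steps needs only some blocks of $\Phi'$ is known from reduced Hessian methods [15]. Changing a problem without changing earlier answers is the technique of [7] and [16].

The additions here are the alternating construction of a zero block in 4.1, the count of how long the constraints can hide the tangent space in 5.2, and the treatment of arbitrary penalty matrices in Lemma 5.2.

## 4. A METHOD THAT CHOOSES THE MULTIPLIERS LAST.

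Let $A=h_x(x)$ and $W=L_{xx}(x,\mu)$. A small step $s$ in $x$ gives $As$. A much larger, but still small, step $t$ in $\mu$ gives $A^Tt$ at the same evaluation. Since $t$ is chosen after $As$ is known, it can be made orthogonal to $As$. This builds up a zero block in $A$, which makes $\Phi'$ block triangular. Only the diagonal blocks then have to be measured.

### 4.1. The Algorithm.

Put $l=n-D$. For $\mathcal Q$ this gives $l=0$, and $R=0$ is used throughout. A cycle starts from $(x,\mu)$, with $\Phi(x,\mu)$ known, and uses a number $\eta>0$.

1) For $i=1,\dots,D$ make one evaluation as follows.

a) Choose a unit vector $s_i$ orthogonal to $s_1,\dots,s_{i-1}$ and to all $b_j$ computed so far. Put
$$x_i=x+\eta^2s_i,\qquad a_i=\big(h(x_i)-h(x)\big)/\eta^2 .$$

b) If $l>0$, then for each $j$ with $(i-1)r<j\le\min(ir,l)$ choose a unit vector $t_j$ orthogonal to $t_1,\dots,t_{j-1}$ and $a_1,\dots,a_i$. Put
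$$b_j=\big(\nabla L(x_i,\mu+\eta t_j)-\nabla L(x,\mu)\big)/\eta .$$

c) Let $\bar t_i$ be the first vector chosen in b) at this evaluation, or $0$ if there is none. Put
$$g_i=\nabla L(x_i,\mu+\eta\bar t_i)-\nabla L(x,\mu).$$

2) With $P=\sum s_is_i^T$ and $\Pi=\sum t_jt_j^T$, form
$$\tilde W=\sum_{i,j}\frac{s_i^Tg_j-\eta\,\bar t_j^{\,T}a_i}{\eta^2}\,s_is_j^T,\qquad \tilde A=(I-\Pi)\sum_i a_is_i^T+\sum_jt_jb_j^T(I-P),$$
$$\tilde K=\begin{pmatrix}\tilde W&\tilde A^T\\ \tilde A&0\end{pmatrix}.$$

3) Starting from $v=(x,\mu)$, replace $v$ by $v-\tilde K^{-1}\Phi(v)$ a total of $3p$ times. Evaluate $\Phi$ at each new point.

The vector $s_i$ exists, since it is subject to at most $D-1+l=n-1$ conditions. For $t_j$, put $i_0=\lceil m/(r+1)\rceil\le D$. Then $l=m-i_0\le ri_0$, so all $l$ vectors are chosen while $i\le i_0$. Each is subject to at most $l-1+i_0=m-1$ conditions. A cycle uses $D+3p$ evaluations of the class in question.

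### 4.2. Convergence.

**Lemma 4.1.** Suppose that $K=\Phi'(x,\mu)$ is invertible. For small $\eta$, the matrices $\tilde K^{-1}$ and $G=I-\tilde K^{-1}K$ are bounded, and $G^3=O(\eta)$. The constants depend only on the dimensions and on bounds for $\mu$, $K^{-1}$ and the first three derivatives of $f$ and $h$ near $x$.

Proof: Taylor's formula gives
$$a_i=As_i+O(\eta^2),\qquad b_j=A^Tt_j+O(\eta),\qquad g_j=\eta A^T\bar t_j+\eta^2Ws_j+O(\eta^3).$$
Hence
$$\tilde W=PWP+O(\eta),\qquad \tilde A=(I-\Pi)AP+\Pi A(I-P)+O(\eta).\tag{4.1}$$

If $t_j$ was chosen after $s_i$, then $t_j^Ta_i=0$. Otherwise $b_j^Ts_i=0$. In both cases $t_j^TAs_i=O(\eta)$, so $\Pi AP=O(\eta)$.

Let $K_1$ be $K$ with $A$ replaced by $A-\Pi AP$. Then $K_1=K+O(\eta)$, and $K_1^{-1}$ is bounded. Divide the unknowns and the equations into three orthogonal groups:

| group | unknowns | equations |
|---|---|---|
| 1 | $(I-P)x$ | $\Pi h$ |
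| 2 | $Px,\ (I-\Pi)\mu$ | $P\nabla L,\ (I-\Pi)h$ |
| 3 | $\Pi\mu$ | $(I-P)\nabla L$ |

Since $I-P$ and $\Pi$ both have rank $l$, the diagonal blocks are square. In this grouping $K_1$ is block lower triangular. Let $K_0$ be its block diagonal part.

The inverse of $K_0$ is the block diagonal part of $K_1^{-1}$ and is therefore bounded. The matrix $I-K_0^{-1}K_1$ is strictly block lower triangular, so its cube is zero. By (4.1), $\tilde K=K_0+O(\eta)$, and the lemma follows. ∎

**Proof of Theorem 2.1(i).** Repeat the cycle with $\eta=\|\Phi(x,\mu)\|$, stopping if $\eta=0$. The estimate is the point $x$ from which the current cycle started.

Let $e_j$ be the error in $v$ after $j$ steps of 3). Near the solution, $\|e_0\|$ and $\eta$ are comparable. As long as $e_j=O(\eta)$, the residual is $(K+O(\eta))e_j$, and so
$$e_{j+1}=(G+O(\eta))e_j .$$
By Lemma 4.1, three steps multiply the error by $O(\eta)$. Consequently $\|e_{3p}\|\le C\|e_0\|^{p+1}$, uniformly over the $\delta$-neighbours for small $\delta$. The method therefore has order $(p+1)^{1/(D+3p)}$. ∎

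**Proof of Theorem 2.2(i).** Now $\Phi$ is affine, so $e_3=G^3e_0=O(\eta)$ uniformly over the quadratic $\delta$-neighbours. The number $\eta$ may be taken as small as desired. One evaluation is needed at the start, $D$ in step 1), and two more to complete three steps of 3). ∎

## 5. BOUNDS THAT HOLD FOR ALL METHODS.

### 5.1. The Basic Construction.

Fix a reference problem with a nonsingular solution, a method and a start. By the inverse and implicit function theorems, $\delta$ can be taken so small that the following hold uniformly for all $\delta$-neighbours.

(U1) In a fixed neighbourhood of the reference solution, which contains $(x^*,\mu^*)$, one has $\|x-x^*\|\le C\|\Phi(x,\mu)\|$, and the singular values of $h_x$ lie in $[c,C]$.

(U2) If $d\ge1$, the feasible set near $x^*$ has a parametrization $X(y)$ over a fixed ball in $\mathbb R^d$. It depends only on $h$ and has bounded second derivatives. The singular values of $X'$ and the eigenvalues of the Hessian of $f\circ X$ lie in $[c,C]$.

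In this section $c$, $C$ and the constants in $O(\cdot)$ depend only on the reference problem, the class and $J$. The number $\varepsilon$ is small in comparison with them.

A difficult problem is built in rounds of $N=k_1+k_2$ evaluations. Here $k_2=\max(d-1,0)$, and $k_1$ and an exponent $E$ are given by

$$k_1=\Big\lceil\frac{m-2}{r+1}\Big\rceil,\quad E=k_1+1\qquad\text{for }\mathcal A_r,$$

$$k_1=\max\big(m-2-\lfloor 6m/J\rfloor,\,0\big),\quad E=(2^J+2)m\qquad\text{for }\mathcal Q.$$

Assume $N\ge1$. Each evaluation is answered from the current problem, and no later change will alter the answer. That all these problems are $\delta$-neighbours is checked in 5.4.

At the beginning of a round, let $(z,\nu)$ be the current solution. Suppose that a polynomial $q$ is given such that $q$ and $\nabla q$ vanish at all earlier evaluation points, and
$$q(z)=\varepsilon>0,\qquad \|\nabla q\|\le1\ \text{ on }B.$$
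Every change in the round is a multiple of $q$. The answers of earlier rounds are therefore preserved.

The round opens with a small displacement of the constraints. Let $A_0=h_x(z)$ and choose a unit vector $w\perp\nu$. Choose $\alpha$ among the numbers $j\varepsilon^{E+1}$, $j=1,\dots,N+1$, so that
$$|w^TA_0(\hat x-z)+\alpha|\ge\tfrac12\varepsilon^{E+1}\tag{5.1}$$
for each of the $N$ estimates $\hat x$ of the preceding round, if there is one. This is possible because each estimate excludes at most one $j$. Add $(\alpha/\varepsilon)\,q\,w$ to $h$. Then
$$h(z)=\alpha w,\qquad\nabla L(z,\nu)=0 .$$

All further changes in the round preserve these two equations. Write $x^*$ for the current solution and $A$ for the current value of $h_x(z)$. By (U1) and $h(x^*)=0$, throughout the round
$$\|x^*-z\|\le C\alpha,\qquad A(x^*-z)=-\alpha w+O(\alpha^2).\tag{5.2}$$

### 5.2. Changing the Constraints.

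For $i=1,\dots,k_1$ the method names a point $x_i$, and in class $\mathcal Q$ also $\mu$ and $R$. Choose $s_i$ so that $s_1,\dots,s_i$ are orthonormal and their span contains $x_i-z$. Before answering, add
$$q(x)\,\big(s_i^T(x-z)\big)\,u_i\tag{5.3}$$
to $h$. Here $\|u_i\|\le1$, and $u_i$ is orthogonal to $\nu$ and to all multipliers used at $x_1,\dots,x_{i-1}$.

The function (5.3) vanishes at $z,x_1,\dots,x_{i-1}$. It also leaves $L(\cdot,\mu)$ unchanged for each of the multipliers just mentioned, so the earlier answers stand. It adds $\varepsilon u_is_i^T$ to $A$, and thus leaves $As_1,\dots,As_{i-1}$ unchanged.

The aim is to obtain
$$\operatorname{vol}(w,As_1,\dots,As_{k_1})\ge\varepsilon^E,\tag{5.4}$$
where vol is the volume of the parallelepiped spanned by the vectors.

**Lemma 5.1.** In class $\mathcal A_r$ the $u_i$ can be chosen so that (5.4) holds.

Proof: Take $u_i$ to be a unit vector that is also orthogonal to $w,As_1,\dots,As_{i-1}$. The total number of conditions is at most $2+(i-1)(r+1)<m$. Choose the sign so that $u_i^TAs_i\ge\varepsilon$ after the change. The distance from $As_i$ to the span of the preceding vectors is then at least $\varepsilon$. ∎

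In class $\mathcal Q$ this argument would stop after about $m/2$ steps. To go further, one must show that the method cannot keep its multipliers nearly orthogonal to the vectors $As_i$. A badly scaled $R$ can help it at one scale in each evaluation, so several scales are followed at once.

**Lemma 5.2.** In class $\mathcal Q$ the $u_i$ can be chosen so that (5.4) holds.

Proof: Orthonormal vectors $t_0,t_1,\dots$ will be constructed so that $\nu$ is a multiple of $t_0$ and the multiplier used at $x_i$ lies in the span of $t_0,\dots,t_i$. Let
$$M_i=(t_a^TAs_b)_{1\le a,b\le i},$$
computed after step $i$. Later steps do not affect this matrix. For $\kappa\in\{2,4,\dots,2^J\}$ define
$$\Delta_\kappa(M_i)=\max\ |\det M'|\;\varepsilon^{\kappa(i-j)} .$$
The maximum is over all $j\times j$ submatrices $M'$ of $M_i$ with $0\le j\le i$. The empty determinant is $1$, so $\Delta_\kappa(M_0)=1$.

*a) The choice of $u_i$.* Let $V$ be the orthogonal complement of $t_0,\dots,t_{i-1}$, and consider $u_i=u\in V$. The change (5.3) adds a fixed scalar multiple of $u$ to $h(x_i)$. The projection of $\mu+2Rh(x_i)$ on $V$ is therefore $\tau+\Gamma u$, where $\tau\in V$ and $\Gamma$ is a symmetric operator on $V$.

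If $\tau$ and $\Gamma$ both vanish, replace $\tau$ by any unit vector in $V$. Rescale so that $\|\tau\|+\|\Gamma\|=1$, and write $\|\Gamma\|=\varepsilon^{\omega_i}$ with $0\le\omega_i\le\infty$. The next vector will be
$$t_i=(\tau+\Gamma u)/\|\tau+\Gamma u\|,$$
where the denominator is at most $1$.

Fix $\kappa$, and let $M'=T'^TAS'$ attain $\Delta_\kappa(M_{i-1})$. Here $T'$ and $S'$ contain the selected vectors $t_a$ and $s_b$. By maximality and Cramer's rule, the entries of $M'^{-1}$ are at most $\varepsilon^{-\kappa}$ in modulus. With $A$ taken before the change, put
$$v=As_i-AS'M'^{-1}T'^TAs_i,\qquad\|v\|\le C\varepsilon^{-\kappa}.$$
Bordering $M'$ with the new row and column multiplies its determinant by $t_i^T(v+\varepsilon u)$. Hence
$$\Delta_\kappa(M_i)\ge|\pi_\kappa(u)|\,\Delta_\kappa(M_{i-1}),$$
where, with $v_V$ the projection of $v$ on $V$,
$$\pi_\kappa(u)=(\tau+\Gamma u)^T(v+\varepsilon u)=\tau^Tv+(\varepsilon\tau+\Gamma v_V)^Tu+\varepsilon\,u^T\Gamma u .$$

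Measure polynomials by their maximum modulus on the unit ball of $V$. Since $\Gamma$ is symmetric, the quadratic term gives $\|\pi_\kappa\|\ge c\varepsilon^{1+\omega_i}$. If $\omega_i\ge\kappa+2$, then $\Gamma v_V=O(\varepsilon^2)$, and the linear term gives $\|\pi_\kappa\|\ge c\varepsilon$.

One more polynomial is needed. Let $Y$ be the span of $w,As_1,\dots,As_{i-1}$, and let $\chi_i$ be the largest distance to $Y$ of a unit vector in $V$. There is a unit vector $\zeta\perp Y$ whose projection on $V$ has length $\chi_i$. Put
$$\pi_0(u)=\zeta^T(As_i+\varepsilon u),\qquad\text{so that}\quad\|\pi_0\|\ge\varepsilon\chi_i .$$

There is a point of the unit ball at which each of these $J+1$ polynomials has modulus at least $c$ times its norm. Indeed, normalize those that are not zero. Their product has norm at least $c$ by compactness, and no factor exceeds $1$. Take such a point as $u_i$. In particular $\tau+\Gamma u_i\ne0$, so $t_i$ is defined. After the change,
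$$\operatorname{dist}(As_i,Y)\ge c\,\varepsilon\chi_i,\qquad \Delta_\kappa(M_i)\ge\varepsilon^{\lambda_i(\kappa)}\Delta_\kappa(M_{i-1}),\tag{5.5}$$
where $\lambda_i(\kappa)=2+\omega_i$ if $\omega_i<\kappa+2$, and $\lambda_i(\kappa)=2$ otherwise.

*b) The choice of a scale.* The inequality $\omega_i<\kappa+2$ implies $\omega_i/\kappa<2$. Summing two geometric series gives $\sum_\kappa\lambda_i(\kappa)/\kappa\le6$ for every $i$. One of the $J$ values of $\kappa$ therefore satisfies
$$\sum_{i\le k_1}\lambda_i(\kappa)\le6m\kappa/J .$$
Fix this value and put $\theta=\varepsilon^\kappa$. By (5.5), $\Delta_\kappa(M_i)\ge\theta^{6m/J}$ for all $i\le k_1$.

A minor is bounded by the product of the corresponding number of largest singular values. So if $M_i$ has $j$ singular values at most $\theta$, then $\Delta_\kappa(M_i)\le C\theta^j$. For small $\varepsilon$, each $M_i$ thus has at most $j_0=\lfloor6m/J\rfloor$ such singular values.

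*c) The volume.* Fix $i\le k_1$, with $V$ and $Y$ as in a). By b), the span of $s_1,\dots,s_{i-1}$ has a subspace $S_+$ of dimension at least $i-1-j_0$ on which
$$\|T^TAs\|\ge\theta\|s\|,\qquad T=(t_1,\dots,t_{i-1}).$$
Now
$$\dim S_++\dim V\ge m-1-j_0>i\ge\dim Y .$$
Hence there is a nonzero pair $(s,u)\in S_+\times V$ with $As+u\perp Y$. Since $As\in Y$, it follows that $\|As+u\|\le\chi_i\|u\|$. Since $T^Tu=0$, also $\theta\|s\|\le\chi_i\|u\|$. Thus $u\neq0$, and
$$\|u\|\le\|As\|+\chi_i\|u\|\le(C/\theta+1)\chi_i\|u\| .$$
This gives $\chi_i\ge c\theta$. By (5.5), each step multiplies the volume by at least $c\varepsilon^{1+\kappa}\ge\varepsilon^{2+2^J}$, which proves (5.4). ∎

### 5.3. Changing the Objective Function.

For the rest of the round $h$ is fixed. The bound (5.4) says that the first $k_1$ directions are transversal to the tangent space. The curvature along that space can therefore still be changed.

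**Lemma 5.3.** The remaining $k_2$ evaluations can be answered so that the following holds at the end of the round. There is an affine function $\ell$ with $\|\nabla\ell\|=1$ which vanishes at $z$ and at all $N$ evaluation points of the round, and
$$|\ell(x^*)|\ge c\,\varepsilon^{4E+k_2+1}.$$

Proof: Let $S$ be the span of $s_1,\dots,s_{k_1}$. By (5.4), $\operatorname{dist}(w,AS)\ge c\varepsilon^E$. Since $\alpha=O(\varepsilon^{E+1})$, (5.2) gives $\operatorname{dist}(x^*-z,S)\ge c\alpha\varepsilon^E$. So there is a unit vector $\xi_0\perp S$ such that $\ell_0(x)=\xi_0^T(x-z)$ satisfies
$$|\ell_0(x^*)|\ge c\,\varepsilon^{2E+1}.\tag{5.6}$$
If $d\le1$, take $\ell=\ell_0$.

Now let $d\ge2$. Let $P_Z$ be the orthogonal projection on $Z=\ker A$, and let $1\ge\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $P_Z:S^\perp\to Z$. Their product is the volume spanned by $s_1,\dots,s_{k_1}$ together with an orthonormal basis of $Z$. Therefore
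$$\sigma_1\cdots\sigma_d=\operatorname{vol}\big((I-P_Z)s_1,\dots,(I-P_Z)s_{k_1}\big)\ge c\operatorname{vol}(As_1,\dots,As_{k_1})\ge c\,\varepsilon^E.\tag{5.7}$$

For $j=1,\dots,d-1$ the method names $x_{k_1+j}$. By the minimax principle there is a unit vector $\xi_j\in S^\perp$, orthogonal to $x_{k_1+1}-z,\dots,x_{k_1+j}-z$, with
$$\sigma:=\|P_Z\xi_j\|\ge\sigma_{j+1}.$$
Put $\ell_j(x)=\xi_j^T(x-z)$ and $\psi=q\,\ell_{j-1}\ell_j$. The function $\psi$ and its gradient vanish at $z$ and at all points already answered. It is thus permissible to answer either with $f$ or with $f+\psi$.

Let $x=X(y)$ and $x'=X(y')$ be the respective solutions, and put
$$\lambda=\ell_{j-1}(x),\qquad\lambda'=\ell_{j-1}(x'),\qquad b=\max\big(|\ell_j(x)|,|\ell_j(x')|\big).$$
It will be shown that
$$b\ge c\,\varepsilon\,\sigma^2|\lambda| .\tag{5.8}$$
One may assume $b<\varepsilon|\lambda|$.

By (5.2), both solutions lie within $C\alpha$ of $z$. Hence $\lambda$, $\lambda'$ and $b$ are $O(\alpha)$, and $q(x')=\varepsilon+O(\varepsilon^2)$. Put $g=X'(y')^T\xi_j$. The projection on the tangent space at $x'$ is $P_Z+O(\alpha)$, and $\alpha=O(\varepsilon\sigma)$ by (5.7). So $\|g\|$ is comparable with $\sigma$.

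Let $H$ be the average Hessian of $f\circ X$ on the segment from $y$ to $y'$. Subtracting the two stationarity conditions gives
$$H(y'-y)=-\nabla(\psi\circ X)(y')=-q(x')\lambda' g+O(\varepsilon b).$$
Thus $\|y'-y\|\le C\varepsilon(|\lambda'|+b)$. This implies $\|y'-y\|=O(\alpha)$ and $|\lambda'|\ge|\lambda|/2$. Furthermore,
$$\ell_j(x')-\ell_j(x)=(g+O(\alpha))^T(y'-y)=-q(x')\lambda'\,(g+O(\alpha))^TH^{-1}g+O(\varepsilon b).$$
By (U2), $g^TH^{-1}g\ge c\sigma^2$. It follows that $2b\ge c\varepsilon\sigma^2|\lambda|-C\varepsilon b$, which proves (5.8).

Keep the objective for which $|\ell_j(x^*)|=b$, and answer the evaluation. At the end take $\ell=\ell_{d-1}$. Multiplying the inequalities (5.8) and using (5.6) and (5.7) gives the stated bound. ∎

### 5.4. Joining the Rounds.

Put $\Lambda=8E+2k_2+5$.

**Theorem 5.1.** Suppose that $N\ge1$. For every reference problem with a nonsingular solution, every method in the class, every start and every sufficiently small $\delta>0$, there are a $\delta$-neighbour and a constant $C_1$ such that
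$$\|\hat x^k-x^*\|\ge\exp\big(-C_1\Lambda^{k/N}\big)\qquad\text{for all }k\ge1 .$$
The neighbour differs from the reference problem by real entire functions.

Proof: Number the rounds $i=0,1,\dots$ and begin with a small constant polynomial $q_0=\varepsilon_0$. At the end of round $i$, Lemma 5.3 and (5.2) give
$$q_i(x^*)\,\ell(x^*)^2\ge c\,\varepsilon_i^{\Lambda-2}\ge\varepsilon_i^{\Lambda-1}.$$
Put $\varepsilon_{i+1}=\varepsilon_i^\Lambda$ and $q_{i+1}=\beta_iq_i\ell^2$, with $\beta_i$ chosen so that $q_{i+1}(x^*)=\varepsilon_{i+1}$. Then $0<\beta_i\le\varepsilon_i$. The polynomial $q_{i+1}$ and its gradient vanish at all points evaluated so far.

On the complex ball of radius $a$ concentric with $B$,
$$|q_i|\le\varepsilon_0\,(a+1)^{2i}\prod_{j<i}\varepsilon_j .$$
These bounds are summable for every $a$, and for $a=2$ their sum is $O(\varepsilon_0)$. Round $i$ makes at most $N+1$ changes. Each is $q_i$ times a polynomial of degree at most two with bounded coefficients.

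For small $\varepsilon_0$, Cauchy's estimates now show by induction that $\|\nabla q_i\|\le1$ on $B$ and that every problem considered is a $\delta$-neighbour. The changes sum to entire functions, with locally uniform convergence of all derivatives. The limit problem therefore gives exactly the answers supplied to the method.

Let $z_i$ be the solution at the beginning of round $i$. During that round $A=A_0+O(\varepsilon_i)$, so (5.2) gives
$$w^TA_0(z_{i+1}-z_i)+\alpha=O(\varepsilon_i\alpha).$$
By (5.1), every estimate from round $i-1$ is at distance at least $c\varepsilon_i^{E+1}$ from $z_{i+1}$.

By (U1), the $z_i$ converge to the solution $x^*$ of the limit problem. By (5.2), $\|z_{i+1}-x^*\|=O(\varepsilon_{i+1}^{E+1})$. Hence
$$\|\hat x^k-x^*\|\ge c\,\varepsilon_0^{(E+1)\Lambda^i}\qquad\text{for }(i-1)N<k\le iN,$$
and the theorem follows. ∎

**Proof of Theorem 2.1(ii) and (iii).** Apply Theorem 5.1 with the reference solution as the start. It shows that no method has an order greater than $\Lambda^{1/N}$. For $\mathcal A_r$ one has $D-2\le N\le D$ and $\Lambda\le8N+13$. For $\mathcal Q$ one has $N\ge n-3-6m/J$ and $\Lambda\le2^{J+5}n$. ∎

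**Proof of Theorem 2.2(ii).** In class $\mathcal Q$ take $J=6m+1$. Then $N\ge D-3\ge1$ in every class. Run only the first round. Since $q_0$ is constant, the problem stays quadratic.

Regard the estimate returned after $D-4$ evaluations as the next evaluation point, and complete the round arbitrarily. The function $\ell$ of Lemma 5.3 vanishes at the estimate. Its error is therefore at least $c\,\varepsilon_0^{4E+k_2+1}$, and this number does not depend on the method. ∎

## 6. SUMMARY AND DISCUSSION OF THE RESULTS.

For deterministic methods near a nonsingular solution, the three main cases are as follows. The last column holds as $D\to\infty$.

| Gradient information in one evaluation | $D$ | Best efficiency |
|---|---|---|
| Quadratic augmented Lagrangian | $n$ | $\sim\ln n/n$ |
| Lagrangian, multiplier chosen after $h(x)$ | $n-\lfloor m/2\rfloor$ | $\sim\ln n/(n-m/2)$ |
| $f_x$ and $h_x$ | $n-m+1$ | $\sim\ln(n-m)/(n-m)$ |

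The evaluations in [1] are counted as in the last row. By that count, every method that sees derivatives only through the functions of Hestenes and Powell is at a disadvantage. If $m/n$ tends to a limit below $1$, the loss is asymptotically at least the factor $n/(n-m)$. No inner algorithm, extrapolation or rule for the weights within $\mathcal Q$ can remove it. Further smoothness does not help, since Theorem 5.1 applied to a quadratic reference problem gives entire data.

If each gradient of the Lagrangian is charged as an evaluation, the middle row applies. Forming the Jacobian and then a difference approximation of the reduced Hessian costs about $m+(n-m)=n$ gradients. The algorithm of Section 4 needs about $n-m/2$, and by Theorem 2.2 this is optimal for quadratic problems up to an additive constant. Lemma 5.2 shows why a quadratic penalty cannot give this saving: its multiplier is an affine function of $h(x)$ with a symmetric linear part.

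The statements about the order concern very high accuracy, and their error terms decrease slowly, especially for $\mathcal Q$. Theorem 2.2 is not asymptotic and separates two classes as soon as their values of $D$ differ by at least seven. No claim is made about rounding errors, global convergence or randomized methods. It is not claimed that Fletcher's own algorithm attains the last row, and the exact best order for fixed $n$ and $m$ is not determined.
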